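# A short primal proof of explicit sensitivity bounds for the Markowitz problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Guigues' global bounds on the change in a long-only Markowitz portfolio when the mean returns and the covariance matrix are perturbed. We assume that the covariance matrices are positive definite and that, in each problem, investing everything in some asset beats the target return by a given margin. The proof tests the optimality of each solution against one explicit portfolio. It uses no duality and treats the models with and without transaction costs together. It also removes two assumptions and halves the coefficient of the perturbation of the means. An example with three assets shows that this coefficient cannot be lowered further in general.

**Keywords** Markowitz model · Sensitivity analysis · Quadratic programming · Transaction costs

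## 1 Introduction

This paper concerns the dependence of the Markowitz portfolio [6] on the mean return vector $\rho$ and the covariance matrix $Q$, with or without the transaction costs of [4]. Given solutions $x_1^*$ and $x_2^*$ for parameters $(\rho_1,Q_1)$ and $(\rho_2,Q_2)$, Guigues [5] bounded $\|x_2^*-x_1^*\|_1$ and $\|x_2^*-x_1^*\|_2$ explicitly, without requiring the perturbation to be small. His main result, Theorem 3.2 of [5], deals with the models that have a target return. Their feasible set moves with $\rho$, and this is the difficulty.

The proof in [5], the only earlier one known to us, is dual. It verifies the Slater condition, shows that the return constraint is active, uses strong duality to identify the solutions with minimizers of a Lagrangian, and estimates the multipliers. The computation is done once for each model.

None of these steps is needed. Let $\delta=\|\rho_2-\rho_1\|_\infty$. Under the first mean vector, the second solution misses the target by at most $\delta$, while some portfolio beats the target by an assumed margin $\kappa$. Mixing the two in the proportions $\kappa:\delta$ gives a feasible portfolio for the first problem. We test the first solution against this mixture and complete a square. Adding the symmetric inequality gives the theorem, with a better constant.

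The tools are classical. Restoring feasibility by mixing with a strictly feasible point is the idea behind Robinson's error bound [7]; see [1] for the link between such bounds and duality. Adding two first-order conditions is the usual route to stability of quadratic programs [3], and it is also used in [5]. Our contribution is to combine them so that the explicit bounds of [5] follow in a few lines, and to show that the resulting constant is optimal.

Section 2 states the models and puts the two with a target return in a common form. Section 3 proves the bounds, including those for the easier model in which the return appears in the objective. Section 4 shows that the constant is optimal. The Appendix recovers the refined bounds given in the appendix of [5]. The proof of the main result, Theorem 3.2, needs only Lemmas 2.1 and 3.1, and no result of [5] is used.

## 2 Markowitz model and hypotheses

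### 2.1 Markowitz mean-variance model

There are $n$ risky assets and a risk-free asset with return $\rho_0$. The risky holdings form a vector $x\in\mathbb R^n$ and the risk-free holding is $x_0$. We write $\mathbf e$ for the vector of ones, $e_1,\dots,e_n$ for the canonical basis, and $\Delta_n=\{x\ge 0 \mid \mathbf e^\top x\le 1\}$.

For $k\ge0$ and a target return $\ell$, the models without transaction costs are

$$P(k,\rho,Q)\quad\begin{cases}\min \frac12x^\top Qx-k\,x^\top(\rho-\rho_0\mathbf e)\\ x\in\Delta_n,\end{cases}$$

$$P'(\ell,\rho,Q)\quad\begin{cases}\min \frac12x^\top Qx\\ \rho^\top x+\rho_0x_0\ge\ell,\\ x\in\Delta_n,\quad x_0=1-\mathbf e^\top x.\end{cases}$$

In the third model, the investor starts from nonzero holdings $(x^-,x_0^-)\ge0$, sells amounts $y$ and buys amounts $z$. The proportional costs of selling and buying asset $j$ are $\mu_j,\nu_j\in(0,1)$. The initial wealth and its liquidation value are

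$$w=\mathbf e^\top x^-+x_0^->0,\qquad s=(\mathbf e-\mu)^\top x^-+x_0^->0,$$

and the problem is

$$P''(\ell,\rho,Q)\quad\begin{cases}\min \frac12x^\top Qx\\ \rho^\top x+\rho_0x_0\ge\ell w,\\ x=x^--y+z,\\ x_0=x_0^-+(\mathbf e-\mu)^\top y-(\mathbf e+\nu)^\top z,\\ x\ge0,\quad x_0\ge0,\quad y\ge0,\quad z\ge0.\end{cases}$$

For $P'$ we set $w=1$. The hypotheses of [5] are the following.

**H1.** $Q$ is symmetric positive definite.

**H2.** $0<\rho_0<\ell$ for $P'$, and $0<\rho_0<\ell w/s$ for $P''$.

**H3.** There are $\kappa>0$ and an index $j$ such that $\rho(j)>\ell+\kappa$ for $P'$, and $\rho(j)>(1+\nu_j)(\ell+\kappa)w/s$ for $P''$.

**H4.** $\rho$ and $\mathbf e$ are linearly independent.

In [5], H4 is part of H3. We list it separately because our main theorem needs only H1 and H3.

### 2.2 A common form for problems $P'$ and $P''$

For either problem, let $Z$ be the set of normalized portfolios $(x,x_0)/w$ allowed by all the constraints other than the return constraint. This set does not depend on $(\rho,Q)$. After the holdings are divided by $w$, both problems become

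$$\min\Big\{\tfrac12x^\top Qx\ \Big|\ (x,x_0)\in Z,\ \ \rho^\top x+\rho_0x_0\ge\ell\Big\}.\tag{1}$$

**Lemma 2.1** *For both $P'$ and $P''$:*

(i) *$Z$ is convex, and $x\in\Delta_n$ for every $(x,x_0)\in Z$.*

(ii) *Under* H3, *some $(u,u_0)\in Z$ satisfies $\rho^\top u+\rho_0u_0\ge\ell+\kappa$.*

*Proof* For $P'$, (i) is immediate, and $(e_j,0)$ gives (ii).

For $P''$, the set $Z$ is a linear image of a polyhedron, so it is convex. Summing the balance equations gives

$$\mathbf e^\top x+x_0+\mu^\top y+\nu^\top z=w.\tag{2}$$

All the terms are nonnegative, so $x/w\in\Delta_n$. For (ii), sell everything and buy asset $j$, that is, take $y=x^-$ and $z=\frac{s}{1+\nu_j}e_j$. Then $x=z$ and $x_0=0$, and H3 says that $\rho^\top x/w>\ell+\kappa$. □

The feasible sets of the three models are compact (for $P''$, by (2)). Hence $P$ always has a solution, and $P'$ and $P''$ have solutions under H3.

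## 3 Sensitivity analysis of the Markowitz problem

We compare two problems of the same type with parameters $(\rho_1,Q_1)$ and $(\rho_2,Q_2)$, all other data being equal.

Best and Grauer [2] follow the solution by parametric programming when $Q$ is fixed. Daniel [3] gives local estimates for definite quadratic programs, and Yen [9] proves local Hölder continuity for variational inequalities on a moving convex set. Subotić, Hauswirth and Dörfler [8] obtain explicit global Lipschitz constants under a uniform rank condition on the active constraints. The bounds of [5], and those below, need no such condition.

For a matrix $A$, let $C_j(A)$ be its $j$-th column and $\|A\|_\infty$ the largest absolute value of its entries. To handle the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ together, we set

$$m_1(Q)=\beta(Q)=\min_{x\ne0}\frac{x^\top Qx}{\|x\|_1^2},\qquad a_1=\|Q_2-Q_1\|_\infty,$$

$$m_2(Q)=\lambda_{\min}(Q),\qquad a_2=\max_j\|C_j(Q_2-Q_1)\|_2.$$

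Thus $x^\top Qx\ge m_p(Q)\|x\|_p^2$ for $p=1,2$, and $m_p(Q)>0$ under H1.

The only optimality condition we use is the following. If $x$ minimizes a differentiable function $f$ on a convex set containing $v$, then

$$\nabla f(x)^\top(v-x)\ge0,\tag{3}$$

because $t\mapsto f(x+t(v-x))$ attains its minimum over $[0,1]$ at $t=0$. We also need an elementary estimate, which occurs within the proof in [5] as well.

**Lemma 3.1** *Let $Q_1,Q_2$ satisfy* H1, *let $x_1,x_2\in\Delta_n$ and let $d=x_2-x_1$. For $p,i\in\{1,2\}$,*

$$m_p(Q_i)\|d\|_p^2-a_p\|d\|_p\le d^\top(Q_2x_2-Q_1x_1).$$

*Proof* By symmetry we may take $i=1$. The right-hand side equals $d^\top Q_1d+d^\top g$, where $g=(Q_2-Q_1)x_2$. The vector $g$ is a convex combination of $0$ and the columns of $Q_2-Q_1$, so $\|g\|_\infty\le a_1$ and $\|g\|_2\le a_2$. Hölder's inequality gives $d^\top g\ge-a_p\|d\|_p$. □

### 3.1 Sensitivity analysis of problem $P$

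Here the feasible set is fixed, and the classical argument of [3] applies directly. It gives Theorem 3.1 of [5], with the two bounds on the solutions divided by $2$.

**Theorem 3.1** *For $i=1,2$, let $Q_i$ satisfy* H1, *and let $f_i$ and $x_i^*$ be the objective and the solution of $P(k,\rho_i,Q_i)$. Then*

$$|f_2(x_2^*)-f_1(x_1^*)|\le\tfrac12a_1+k\|\rho_2-\rho_1\|_\infty,$$

$$\|x_2^*-x_1^*\|_1\le\frac{a_1+k\|\rho_2-\rho_1\|_\infty}{\max_i\beta(Q_i)},\qquad \|x_2^*-x_1^*\|_2\le\frac{a_2+k\|\rho_2-\rho_1\|_2}{\max_i\lambda_{\min}(Q_i)}.$$

*Proof* On $\Delta_n$ we have $|f_2-f_1|\le\frac12a_1+k\|\rho_2-\rho_1\|_\infty$, so the two minima differ by at most this amount. Let $d=x_2^*-x_1^*$. Applying (3) at each solution, with the other solution as $v$, and adding gives

$$d^\top(Q_2x_2^*-Q_1x_1^*)\le k\,d^\top(\rho_2-\rho_1).$$

Lemma 3.1 and Hölder's inequality give the other two bounds. □

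### 3.2 Sensitivity analysis of problems $P'$ and $P''$

For these problems, one solution need not be feasible for the other problem. We therefore correct it before using it in (3).

**Theorem 3.2** *Consider the two problems $P'(\ell,\rho_i,Q_i)$, $i=1,2$, or the two problems $P''(\ell,\rho_i,Q_i)$, $i=1,2$. Assume that problem $i$ satisfies* H1, *and* H3 *with margin $\kappa_i$. Let $\kappa=\min(\kappa_1,\kappa_2)$, and let $x_i^*$ be the vector of risky holdings in a solution of problem $i$. Then, for $p,i\in\{1,2\}$,*

$$\left\|\frac{x_2^*-x_1^*}{w}\right\|_p\le\frac{a_p+\sqrt{a_p^2+\frac1\kappa\big(\|Q_1\|_\infty+\|Q_2\|_\infty\big)\,m_p(Q_i)\,\|\rho_2-\rho_1\|_\infty}}{2\,m_p(Q_i)}.\tag{4}$$

Bounds (7) and (8) of [5] are the cases $p=1$ and $p=2$ of (4), with $2/\kappa$ in place of $1/\kappa$. The theorem therefore contains Theorem 3.2 of [5] for both models, both norms and both choices of $Q_i$.

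*Proof* We work with the form (1). Let $X_i\in Z$ be the normalized solution of problem $i$, with risky part $x_i=x_i^*/w$. Put $\delta=\|\rho_2-\rho_1\|_\infty$ and $R_i(x,x_0)=\rho_i^\top x+\rho_0x_0$.

Since $x_2\in\Delta_n$, we have $R_1(X_2)\ge R_2(X_2)-\delta\ge\ell-\delta$. By Lemma 2.1, some $U=(u,u_0)\in Z$ has $R_1(U)\ge\ell+\kappa$. The portfolio

$$V=\frac{\kappa X_2+\delta U}{\kappa+\delta}$$

thus lies in $Z$ and satisfies $R_1(V)\ge\ell$, so it is feasible for problem 1. Apply (3) at $X_1$ with test point $V$, and multiply by $\kappa+\delta$:

$$\kappa\,x_1^\top Q_1(x_1-x_2)\le\delta\,x_1^\top Q_1(u-x_1).\tag{5}$$

Completing the square and using $u\in\Delta_n$, we get

$$x_1^\top Q_1(u-x_1)=\tfrac14u^\top Q_1u-\big(x_1-\tfrac u2\big)^\top Q_1\big(x_1-\tfrac u2\big)\le\tfrac14\|Q_1\|_\infty.$$

Hence $x_1^\top Q_1(x_1-x_2)\le\frac{\delta}{4\kappa}\|Q_1\|_\infty$. The same inequality holds with the indices exchanged. With $d=x_2-x_1$, the sum of the two is

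$$d^\top(Q_2x_2-Q_1x_1)\le c,\qquad c=\frac{\delta}{4\kappa}\big(\|Q_1\|_\infty+\|Q_2\|_\infty\big).\tag{6}$$

By Lemma 3.1, $t=\|d\|_p$ satisfies $m_p(Q_i)t^2-a_pt-c\le0$. So $t$ is at most the larger root of this polynomial, which is the right-hand side of (4). □

The inequality $\sqrt{a^2+b}\le a+\sqrt b$ for $a,b\ge0$ separates the effects of the two perturbations.

**Corollary 3.1** *Under the assumptions of Theorem* 3.2, *let $M_p=\max(m_p(Q_1),m_p(Q_2))$. For $p=1,2$,*

$$\left\|\frac{x_2^*-x_1^*}{w}\right\|_p\le\frac{a_p}{M_p}+\sqrt{\frac{(\|Q_1\|_\infty+\|Q_2\|_\infty)\,\|\rho_2-\rho_1\|_\infty}{4\kappa M_p}}.$$

For $p=2$ this is Corollary 3.1 of [5], with $4\kappa$ in place of $2\kappa$. The eigenvalue in the second term of that corollary must be read as lying under the square root, since multiplying both matrices by the same positive number does not change the solutions.

## 4 Optimality of the constant

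The next result is not needed for the proof of Theorem 3.2. It shows that the factor $1/\kappa$ cannot be improved uniformly over the data.

**Proposition 4.1** *Let $0\le\gamma<1$. If $1/\kappa$ is replaced by $\gamma/\kappa$ in* (4), *the bound fails, for both $p=1$ and $p=2$, for some pair of problems $P'$ with $n=3$ and $Q_1=Q_2$ that satisfy* H1–H4. *The same is true for $P''$, with sufficiently small transaction costs.*

*Proof* We start with $P'$. For $0<\varepsilon<1$, let $b=(1,1,2)^\top$ and

$$Q_1=Q_2=Q=bb^\top+\operatorname{diag}(\varepsilon^2,\varepsilon^2,\varepsilon),\qquad\rho_0=1,\qquad\ell=2+\varepsilon^2,\qquad\rho_i=\mathbf e+Qe_i\quad(i=1,2).$$

Thus $\rho_1=(2+\varepsilon^2,2,3)^\top$ and $\rho_2=(2,2+\varepsilon^2,3)^\top$. Hypotheses H1–H4 hold, with $j=3$ and $\kappa=1-\varepsilon$.

The return constraint of problem $i$ reads $e_i^\top Q(x-e_i)\ge0$. It holds at $e_i$, and by convexity it implies $x^\top Qx\ge e_i^\top Qe_i$. Hence $x_i^*=e_i$, and

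$$\|x_2^*-x_1^*\|_1^2=4,\qquad\|x_2^*-x_1^*\|_2^2=2.$$

On the other hand, $a_p=0$, $\|\rho_2-\rho_1\|_\infty=\varepsilon^2$ and $\|Q\|_\infty=4+\varepsilon$. The square of the modified bound is therefore

$$B_p=\frac{\gamma(4+\varepsilon)\varepsilon^2}{2(1-\varepsilon)\,m_p(Q)}.$$

We have $m_2(Q)\ge\varepsilon^2$. The Cauchy–Schwarz inequality gives

$$\|x\|_1^2\le(2\varepsilon^{-2}+\varepsilon^{-1})\,x^\top\operatorname{diag}(\varepsilon^2,\varepsilon^2,\varepsilon)\,x\le\frac{2+\varepsilon}{\varepsilon^2}\,x^\top Qx,$$

so $m_1(Q)\ge\varepsilon^2/(2+\varepsilon)$. As $\varepsilon\to0$, we get $\limsup B_1\le4\gamma<4$ and $\limsup B_2\le2\gamma<2$. Both bounds fail for small $\varepsilon$.

For $P''$, keep $Q$, $\rho_0$, $\ell$ and $\kappa$. Take $x^-=0$, $x_0^-=1$, $\mu=\nu=\varepsilon\mathbf e$, and the mean vectors $(1+\varepsilon)\rho_i$. Then $w=s=1$ and H1–H4 hold. The balance equations give

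$$x_0=1-(1+\varepsilon)\mathbf e^\top x-2\varepsilon\,\mathbf e^\top y,$$

so replacing $(y,z)$ by $(0,x)$ preserves feasibility. With $y=0$, the problem in the variable $(1+\varepsilon)x$ is the previous one, up to a positive factor in the objective. Hence $x_i^*=e_i/(1+\varepsilon)$. The distances and the bounds change by factors that tend to $1$, and the conclusion is the same. □

## 5 Conclusion

For positive definite covariance matrices and under the margin hypothesis H3, the sensitivity bounds of [5] for $P'$ and $P''$ follow from testing each solution against one mixed portfolio. The argument also gives the best uniform coefficient for the perturbation of the means in (4).

The trading constraints enter only through Lemma 2.1. Bound (4) therefore remains valid if the same convex constraints, such as position limits, are added to both problems, provided that each problem still has a solution and a normalized portfolio with return at least $\ell+\kappa$.

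## Appendix

For problem $P'$, the appendix of [5] refines its bounds through a better estimate of the multipliers. This refinement also follows from (5). Put $\bar\rho_i=\rho_i-\rho_0\mathbf e$, $\bar\ell=\ell-\rho_0$ and

$$L_i=\frac12\min_{j:\ \rho_i(j)>\ell}\ \frac1{\rho_i(j)-\ell}\left(Q_i(j,j)-\frac{\bar\ell^{\,2}}{\bar\rho_i^\top Q_i^{-1}\bar\rho_i}\right).$$

**Proposition A.1** *For $i=1,2$, let $P'(\ell,\rho_i,Q_i)$ satisfy* H1–H3 *and have solution $x_i^*$. Then, for $p,i\in\{1,2\}$,*

$$\|x_2^*-x_1^*\|_p\le\frac{a_p+\sqrt{a_p^2+4(L_1+L_2)\,m_p(Q_i)\,\|\rho_2-\rho_1\|_\infty}}{2\,m_p(Q_i)}.$$

*Proof* We keep the notation of the proof of Theorem 3.2. Inequality (5) holds for any $U\in Z$ and any $\kappa>0$ with $R_1(U)\ge\ell+\kappa$. For any $j$ with $\rho_1(j)>\ell$, take $U=(e_j,0)$ and $\kappa=\rho_1(j)-\ell$.

By H2, $0<\bar\ell\le\bar\rho_1^\top x_1$, so the Cauchy–Schwarz inequality gives $\bar\ell^{\,2}\le(\bar\rho_1^\top Q_1^{-1}\bar\rho_1)(x_1^\top Q_1x_1)$. Together with $(e_j-x_1)^\top Q_1(e_j-x_1)\ge0$, this yields

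$$x_1^\top Q_1(e_j-x_1)\le\frac12\big(Q_1(j,j)-x_1^\top Q_1x_1\big)\le\frac12\left(Q_1(j,j)-\frac{\bar\ell^{\,2}}{\bar\rho_1^\top Q_1^{-1}\bar\rho_1}\right).$$

Inserting this in (5) and choosing the best $j$, we obtain $x_1^\top Q_1(x_1-x_2)\le\delta L_1$. Adding the symmetric inequality gives (6) with $c=\delta(L_1+L_2)$. Lemma 3.1 then gives $m_p(Q_i)t^2-a_pt-c\le0$ for $t=\|x_2^*-x_1^*\|_p$, and the stated bound is the larger root. □
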